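# Learning Mixtures of Multinomial Logits from Linearly Many Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of multinomial logits are a standard model of how a heterogeneous population chooses from a slate of items. We consider learning a mixture of $k$ logits over $n$ items well enough to predict the choice from every slate. Algorithms with a linear number of queries were known only for restricted mixtures of two logits. We give an algorithm, `BaseCover`, that queries $(2k)^{O(k)}n$ slates in expectation, each of size at most $2k$. From exact answers, it recovers all choice probabilities of every mixture. From sampled choices, it reaches error $\varepsilon$ on all slates with $(2kB)^{O(k)}n\varepsilon^{-2}\log n$ samples, where $B$ bounds the ratio of two weights in a component. No separation, genericity, or identifiability is assumed. The slate size and the dependence on $n$ and $\varepsilon$ are optimal.

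## 1 Introduction

A store with $n$ products can display only a few of them at a time. It sees which product a visitor picks, but not which of $k$ customer types the visitor belongs to. The store would like to run a small number of experiments and then predict the demand under any display. The usual model for this task is a mixture of multinomial logits (MNLs). Such mixtures can approximate every random utility model [12], but few guarantees are known for learning them.

Chierichetti, Kumar, and Tomkins [8] showed that a *uniform* mixture of *two* MNLs can be learned from the exact choice distributions of $O(n)$ small slates. They left open both non-uniform mixtures and mixtures with more components. Tang [14] handled two components with known mixing weights under an identifiability assumption, using $O(n^3/\varepsilon^2)$ samples from slates of sizes $n-1$ and $n$. He asked whether small slates, linearly many queries, and polynomially many samples can be achieved together.

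This paper contains three results. First, we settle the problem of [8]: every mixture of $k$ MNLs can be learned from $(2k)^{O(k)}n$ exact queries to slates of size at most $2k$. Second, the same algorithm tolerates noise. When the weights have bounded ratios, it answers Tang's question for every fixed $k$, with $O(n\varepsilon^{-2}\log n)$ samples. Third, we prove that this rate and the slate size cannot be improved, and that the dependence on the weight ratio cannot be removed.

Our starting point is an idea of Kveton et al. [11] for low-rank bandits. In a low-rank matrix with unobserved factors, a few rows of maximum latent volume can stand in for all others. Searching for those rows is much cheaper than exploring the matrix. We apply this idea to the matrix of choice probabilities.

We write $[n]=\{1,\dots,n\}$. The $c$-th coordinate of a vector $v$ is $v(c)$, the $i$-th unit vector is $e_i$, and the indicator vector of a set $S$ is $1_S$. Logarithms are natural, and $O(\cdot)$ in an exponent hides an absolute constant. The notation $X\lesssim Y$ means $X\le(2kB)^{O(k)}Y$.

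## 2 Setting

A *$k$-MNL*, or *model*, $M$ on a set of items $E$ consists of a probability vector $w\in[0,1]^k$ and an *item vector* $v_i\in(0,\infty)^k$ for each $i\in E$. A *slate* is a non-empty set $S\subseteq E$. Item $j\in S$ is chosen from $S$ with probability

$$P_M(j\mid S)=\sum_{c=1}^k w(c)\frac{v_j(c)}{v_S(c)},\qquad v_S=\sum_{i\in S}v_i. \tag{1}$$

A slate is *small* if $|S|\le 2k$.

### 2.1 Queries and Objective

The learner knows $k$ and has access to an unknown model $M^*$ on $[n]$, where $n\ge2$. An *exact query* to $S$ returns the distribution $P_{M^*}(\cdot\mid S)$. A *sample* from $S$ is one independent draw from this distribution. Slates may be chosen adaptively.

Different parameters can induce the same choice probabilities [8]. Following [6], we therefore measure error by

$$d(M,M')=\max_{S}\sum_{j\in S}\big|P_M(j\mid S)-P_{M'}(j\mid S)\big|,$$

where the maximum is over slates of all sizes.

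### 2.2 Range

Rescaling coordinate $c$ of all item vectors by a common factor does not change (1). A model has *range* $B$ if, after such a rescaling, all item vectors lie in $[1,B]^k$. We always use this scaling. Every model has a finite range. A known bound on it is needed only for learning from samples.

## 3 Noise-Free Problem

By (1), $P_M(j\mid S)=\langle u_S,v_j\rangle$ with $u_S(c)=w(c)/v_S(c)$. The choice probabilities are thus entries of a matrix of rank at most $k$, indexed by slates and items, and neither factor is observed.

Let $R$ be a set of items whose vectors span a space of dimension $r$. A *base* of $R$ is an $r$-subset $G\subseteq R$ that maximizes the volume $\operatorname{vol}(G)=\det\big((\langle v_a,v_b\rangle)_{a,b\in G}\big)^{1/2}$. If $i\in R$ and $v_i=\sum_{b\in G}\lambda(b)v_b$, then replacing $v_b$ by $v_i$ multiplies the volume by $|\lambda(b)|$. By maximality, $v_i$ belongs to

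$$Z(G)=\Big\{\sum_{b\in G}\lambda(b)v_b:\ |\lambda(b)|\le1\text{ for all }b\in G\Big\}.$$

An item cannot appear twice in a slate, so we need several disjoint bases. We call $G_1,G_2,\dots$ *successive bases* of $R$ if each $G_l$ is a base of $R\setminus(G_1\cup\dots\cup G_{l-1})$, with $G_l$ empty when no items remain. Then

$$v_i\in Z(G_1)\cap\dots\cap Z(G_l)\quad\text{for all } i\in R\setminus(G_1\cup\dots\cup G_l). \tag{2}$$

Kveton et al. [11] compare latent volumes through determinants of observed submatrices. This requires the other latent factor to be non-degenerate. We cannot assume that, since components may coincide or have zero weight. We ask instead whether *some* model that explains the data satisfies (2).

Let $\hat p(\cdot\mid S)$ be the answer obtained for slate $S$, and let $\delta\ge0$ be a tolerance. A model $M$ *fits* $S$ if $|P_M(j\mid S)-\hat p(j\mid S)|\le\delta$ for all $j\in S$. Let $\mathcal M$ be a class of models, specified by a set of allowed mixing vectors and a set of allowed item vectors. For exact queries, $\delta=0$ and $\mathcal M$ contains all $k$-MNLs. Let $m=16k^3$.

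**Definition 1.** A set $A\subseteq[n]$ *covers* item $i$ if $i\in A$, or if there is a model in $\mathcal M$ on $A\cup\{i\}$, called a *witness*, such that:

1. it fits all small slates in $A\cup\{i\}$; and
2. its vectors satisfy $v_i\in Z(G)$ for $m$ disjoint sets $G\subseteq A$, each of size at most $k$.

Deciding whether $A$ covers $i$ involves only slates in $A\cup\{i\}$. A witness need not be the true model, and different items may have different witnesses. Our main lemma shows that this does not matter. If $A$ covers each item of a small slate separately, then the data determine the choice distribution of that slate, even though its items may never have been offered together.

## 4 Noisy Problem

Suppose that $M^*$ has range $B$, rounded up to an integer. Let $\varepsilon\in(0,1)$ be the target error and $\beta\in(0,1)$ be the failure probability. We set $\delta=\varepsilon(2kB)^{-Ck}$ for a large absolute constant $C$. When a slate is first queried, we draw

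$$n_0=\big\lceil 2\delta^{-2}\log(4kn^{2k}/\beta)\big\rceil \tag{3}$$

samples from it and store their empirical distribution as its answer. The class $\mathcal M$ consists of the models with item vectors in $[1,B]^k$ whose parameters are all multiples of $g=1/\lceil 6k/\delta\rceil$. Definition 1 is unchanged.

### 4.1 Algorithm `BaseCover`

By (2), a set of $mk$ items that covers all items exists, but we do not know where it is. It is enough to find a few sets, which we call *cores*, such that each item is covered by almost all of them. `BaseCover` finds them in stages, using Clarkson's reweighting method [9] with a polynomially large multiplier as in [2]. Its parameters are

$$h=mk,\qquad \gamma=e\,n^{1/(2h)},\qquad s=\lceil 4k\gamma(h+1)\log(n+1)\rceil .$$

**Algorithm 1** `BaseCover`

1. Set $\pi(i)\gets1$ for all $i\in[n]$.
2. For stages $\ell=1,\dots,4kh$:
   - (a) Draw $s$ items independently with probabilities proportional to $\pi$. Let $R$ be the set of drawn items, and query all small slates in $R$.
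   - (b) Find a core $A_\ell\subseteq R$ with $|A_\ell|\le h$ that covers every item of $R$.
   - (c) Query all small slates with at most one item outside $A_\ell$. Let $U_\ell$ be the set of items that $A_\ell$ does not cover.
   - (d) If $\pi(U_\ell)>\pi([n])/(4k\gamma)$, discard $A_\ell$ and go back to (a).
   - (e) Multiply $\pi(i)$ by $\gamma$ for all $i\in U_\ell$.
3. Return a model $\hat M\in\mathcal M$ on $[n]$ that fits, for every $\ell$, all small slates with at most one item outside $A_\ell$.

If the search in step 2(b) or step 3 has no solution, the algorithm stops and returns an arbitrary model.

In the noisy problem, all searches are over a finite grid. A cover test enumerates models on at most $h+1$ items. Step 2(b) makes at most $(s+1)^{h+1}\le(2k)^{\operatorname{poly}(k)}n$ such tests. Step 3 enumerates models on $\bigcup_\ell A_\ell$ and extends each of them to the other items one at a time, which is valid because no constraint involves two of those items. Apart from sampling, the expected number of arithmetic operations is $n(2kB/\varepsilon)^{\operatorname{poly}(k)}$.

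In the noise-free problem, real quantifier elimination [4] replaces enumeration. A cover test has size depending only on $k$. After the vector of each item outside the cores is eliminated, step 3 has linearly many polynomial conditions in $\operatorname{poly}(k)$ variables. The number of arithmetic operations is therefore polynomial in $n$ for fixed $k$.

## 5 Analysis

Section 5.1 derives the main theorem from three lemmas, which are stated in Section 5.2 and proved in the appendix. Section 5.3 gives lower bounds and a consequence for parameter estimation.

### 5.1 Upper Bound

**Theorem 1.** *Let $M^*$ be any $k$-MNL on $[n]$. In expectation, `BaseCover` queries at most $(2k)^{O(k)}n$ distinct slates, all of size at most $2k$. It returns a $k$-MNL $\hat M$ with the following guarantees.*

*(a) With exact queries, $d(\hat M,M^*)=0$ with probability one.*

*(b) With samples, if $M^*$ has range $B$, then $d(\hat M,M^*)\le\varepsilon$ with probability at least $1-\beta$. The expected number of samples is at most*

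$$(2kB)^{O(k)}\,\frac{n\log(n/\beta)}{\varepsilon^2}.$$

*Proof.* We may suppose that the answers to all small slates are generated before the algorithm starts. The number of queried slates is bounded in Lemma 1, and multiplying it by (3) bounds the number of samples.

Next we find a model $M^\circ\in\mathcal M$ that fits all small slates. In case (a), take $M^\circ=M^*$. In case (b), round the item vectors of $M^*$ down to multiples of $g$. This multiplies each choice probability of each component by a factor in $[1-g,(1-g)^{-1}]$. Also round $w$ to a probability vector on the grid, changing each coordinate by at most $g$. The resulting model satisfies $d(M^\circ,M^*)\le(2+k)g\le\delta/2$. There are at most $2kn^{2k}$ pairs $(j,S)$ with $j\in S$ and $S$ small. By Hoeffding's inequality and (3), with probability at least $1-\beta$ all their empirical probabilities are within $\delta/2$ of the truth. On this event, $M^\circ$ fits all small slates.

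By Lemma 1, no search fails, and for each small slate some core covers all of its items. Lemma 3 then shows that $\hat M$ and $M^\circ$ differ by $\lesssim\delta$ on all small slates, and Lemma 2 gives $d(\hat M,M^\circ)\lesssim\delta$. In case (b), the claim follows when $C$ is large enough.

In case (a), the argument involves only $M^\circ$, $\hat M$, and finitely many witnesses. They have a common finite range $B$, and rescaling their coordinates preserves both conditions in Definition 1. The lemmas apply with this $B$ and $\delta=0$. ∎

### 5.2 Key Lemmas

**Lemma 1.** *For any fixed answers, `BaseCover` queries at most $(2k)^{O(k)}n$ slates in expectation. If some model in $\mathcal M$ on $[n]$ fits all small slates, then no search fails, and for every small slate $S$ some core $A_\ell$ covers all items of $S$.*

*Proof sketch.* Successive bases of the drawn items form a core that covers them. With probability at least $1/2$, every such core covers most of the weight $\pi$. The total weight thus grows slowly, and no item can be left uncovered often. See Appendix A for details.

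**Lemma 2.** *Let $M$ and $M'$ be models of range $B$ on the same items. If $|P_M(j\mid S)-P_{M'}(j\mid S)|\le\eta$ for all small $S$ and all $j\in S$, then $d(M,M')\le(4kB)^{2k}\eta$.*

*Proof sketch.* The numerator of the difference is a polynomial of degree at most $2k-1$ in the indicator of $S\setminus\{j\}$. Its values on small sets bound its coefficients. See Appendix B for details.

**Lemma 3.** *Let $A$ cover all items of a small slate $S$, with witnesses of range $B$. Let $M_1$ and $M_2$ be models of range $B$ on $[n]$ that fit all small slates with at most one item outside $A$. Then $|P_{M_1}(j\mid S)-P_{M_2}(j\mid S)|\lesssim\delta$ for all $j\in S$.*

*Proof sketch.* We stack the item vectors of two models and set aside successive bases of the stacked vectors. These bases let us simulate slates in which the other items of $A$ have arbitrary real multiplicities. A witness expresses item $i$ as a combination of such items. Two simulated slates show that the error of this combination has second moment $\lesssim\delta$ in both $M_1$ and $M_2$. In a Taylor expansion, the second moments control all interactions among items outside $A$, and the queried slates control the first-order terms. See Appendix C for details.

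### 5.3 Discussion

Every item must appear in some query, so $n/(2k)$ small slates are necessary. The next theorem, proved in Appendix D, addresses the other parameters. Consider any learner that, for every $k$-MNL of range $B$ on $[n]$, has error at most $\varepsilon$ with probability at least $3/4$. Let $\bar N$ be its worst-case expected number of samples.

**Theorem 2.**

*(a) If $n\ge2k$, there are two $k$-MNLs of range $2k$ that agree on all slates of size less than $2k$ but not on all slates.*

*(b) If $B\ge2$ and $\varepsilon\le1/8$, then $\bar N\ge\frac{n-1}{128\varepsilon^2}\log\frac{n-1}{4}$, even if slates of all sizes are allowed.*

*(c) There are $c_k,\varepsilon_k>0$, depending only on $k$, with the following property. If $2k\le B\le n-1$, $\varepsilon<\varepsilon_k$, and only slates of size at most $q$ are sampled, then $\bar N\ge c_k(B/q)^{2k-1}$.*

For fixed $k$ and $B\ge2$, the sample complexity is therefore $\Theta(n\varepsilon^{-2}\log n)$, the same as for a single MNL. By part (c), the exponent of $B$ in Theorem 1 has the right order for small slates. In particular, small slates cannot give a near-linear sample bound for $k\ge2$ without a restriction on the range.

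Tang [14] states his question in terms of parameters, for a known mixing vector $w=(\mu,1-\mu)$. The open case is $\mu\ne1/2$. He assumes that, for some fixed $q\ge 4$, the choice probabilities on $q$ items determine all ratios $v_i(c)/v_j(c)$. Theorem 1 recovers the parameters under this assumption.

**Corollary 1.** *Fix $\mu\neq1/2$, $B$, and $q$, and suppose that Tang's identifiability assumption holds. For $n\ge q$ and range $B$, all ratios $v_i(c)/v_j(c)$ can be estimated to relative error $\eta$, with probability at least $1-\beta$. In expectation, this takes $O(n)$ slates of size at most four and $n\log(n/\beta)\operatorname{poly}(1/\eta)$ samples.*

*Proof.* Fix $w$ in the class $\mathcal M$, and do not round it in the proof of Theorem 1. The pairs of such models on $q$ items form a compact semialgebraic set. On this set, the distance $d$ and the largest relative error $f$ of a ratio are continuous and semialgebraic, and $d=0$ implies $f=0$. For such functions, the Łojasiewicz inequality [5, Corollary 2.6.7] gives constants $a,b>0$ with $f^a\le bd$. Take $\varepsilon=\min\{\eta^a/b,1/2\}$, and note that any two items lie in a common set of $q$ items. ∎

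Tang also assumes that the items are comparable. His condition is on the choice probabilities in large slates, while our condition on the range is stronger.

## 6 Related Work

The closest results are those of Chierichetti, Kumar, and Tomkins [8] and Tang [14], both for two components. Theorem 1(a) extends the linear query bound of [8] to all mixtures, with choice probabilities as the target because parameters need not be unique. For bounded range, Theorem 1(b) and Corollary 1 reduce the dependence on $n$ in Tang's sample bound from $n^3$ to $n\log n$, and the slate size from $n$ to four. Zhang et al. [15] prove that two-component mixtures are generically identifiable.

For a single MNL, Chierichetti et al. [6] show that $\Theta(n\varepsilon^{-2}\log n)$ samples are necessary and sufficient in the distance $d$. Their upper bound needs no assumption on the range, so it is stronger than ours when $k=1$. Their lower bound uses widely separated weights, which is why we prove Theorem 2(b) separately. The algorithms in [7] for general random utility models use slates of size about $\sqrt n$ and superpolynomially many queries. Oh and Shah [13] and Zhao et al. [16] learn mixtures from richer feedback, namely several comparisons or a whole ranking from the same component.

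We take from Kveton et al. [11] the plan of reducing a low-rank problem with hidden factors to a few elements of maximum latent volume. We do not use their separability assumption or their determinant estimator. The bound on coefficients in a maximum-volume base is classical, and underlies barycentric spanners [3] and cross approximation [10]. Removing representative subsets repeatedly is known as peeling in work on coresets [1]. The reweighting scheme is from [9, 2]. The new step is Lemma 3, which combines separate and possibly incorrect witnesses into a guarantee for an unobserved slate.

## 7 Conclusions

For every fixed $k$, a mixture of $k$ multinomial logits can be learned from linearly many slates of constant size. With exact answers this needs no assumptions. With samples and bounded range, the cost is within a constant factor of that for one logit.

Two questions remain. Our constants are exponential in $k$, and we do not know whether $\operatorname{poly}(k)\,n$ exact queries suffice. We also do not know whether large slates allow a near-linear number of samples when the range is unbounded, since Theorem 2(c) applies only to small ones.

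## References

1. P. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.
2. S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
3. B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.
4. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
5. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
7. F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
8. F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.
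9. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
10. S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.
11. B. Kveton, C. Szepesvári, A. Rao, Z. Wen, Y. Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.
12. D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.
13. S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NIPS*, 2014.
14. W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.
15. X. Zhang, X. Zhang, P.-L. Loh, and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.
16. Z. Zhao, P. Piech, and L. Xia. Learning mixtures of Plackett–Luce models. *ICML*, 2016.

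## A Proof of Lemma 1

Once the answers are fixed, so is the set $U(A)$ of items that a given set $A$ does not cover. Consider one execution of steps 2(a)–(d), conditioned on the past. Call $A$ *bad* if $\pi(U(A))>\pi([n])/(4k\gamma)$. A fixed bad set covers all drawn items with probability at most

$$e^{-s/(4k\gamma)}\le(n+1)^{-h-1}.$$

There are at most $(n+1)^h$ sets of size at most $h$. Hence step 2(d) restarts the stage with probability at most $1/2$, and each stage has at most two executions in expectation.

One execution queries at most $s^{2k}+n(h+1)^{2k-1}$ slates. Since $\log(n+1)\le4k(n+1)^{1/(4k)}$ and $k/h\le1/16$, this number is at most $(2k)^{O(k)}n$. There are $4kh=64k^5$ stages, which proves the first claim.

Now let $M^\circ\in\mathcal M$ fit all small slates. It is a solution in step 3. In step 2(b), consider the union of $m$ successive bases of $R$ in $M^\circ$. It has at most $h$ items. By (2), it covers all of $R$, with restrictions of $M^\circ$ as witnesses. So no search fails.

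Each stage multiplies $\pi([n])$ by at most $1+1/(4k)$, so the final total weight is at most $ne^h$. An item that lies in $2h$ of the sets $U_\ell$ would have weight at least $\gamma^{2h}=ne^{2h}$, which is impossible. A small slate therefore intersects fewer than $2k\cdot2h$ of these sets. Since there are $4kh$ of them, it is disjoint from at least one. ∎

## B Proof of Lemma 2

We first introduce notation that is also used in Appendices C and E. For a model $M$ on $E$ and $x,y\in\mathbb R^E$, let

$$v_x=\sum_{i\in E}x(i)v_i,\qquad F_M(y,x)=\sum_{c=1}^kw(c)\frac{v_y(c)}{v_x(c)}.$$

Then $P_M(j\mid S)=F_M(e_j,1_S)$. For two models $M$ and $M'$ of range $B$, define the *stacked vectors* $z_i=(v_i,v_i')\in[1,B]^{2k}$ and $\sigma=(w,-w')$. Define $z_x$ and $z_S$ in the same way as $v_x$ and $v_S$. Then

$$F_M(y,x)-F_{M'}(y,x)=\frac{N(z_y,z_x)}{Q(z_x)}, \tag{4}$$

where

$$N(\xi,\zeta)=\sum_{c=1}^{2k}\sigma(c)\xi(c)\prod_{c'\ne c}\zeta(c'),\qquad Q(\zeta)=\prod_{c=1}^{2k}\zeta(c).$$

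The polynomial $N$ is linear in $\xi$ and has degree at most $D=2k-1$ in $\zeta$.

Fix a slate $S$ of size $t$ and an item $j\in S$. For $T\subseteq S\setminus\{j\}$, let $p(T)=N(z_j,z_j+z_T)$. This function is a multilinear polynomial of degree at most $D$ in $1_T$. If $|T|\le D$, then $T\cup\{j\}$ is small, and (4) gives $|p(T)|\le(2kB)^{2k}\eta$. By Möbius inversion, each coefficient of degree $r$ has absolute value at most $2^r(2kB)^{2k}\eta$. Therefore

$$|p(S\setminus\{j\})|\le(2kB)^{2k}\eta\sum_{r=0}^D\binom{t-1}{r}2^r\le(2kB)^{2k}(2t)^D\eta .$$

Since $Q(z_S)\ge t^{2k}$, we obtain $|P_M(j\mid S)-P_{M'}(j\mid S)|\le(4kB)^{2k}\eta/t$. Summing over $j\in S$ proves the lemma. ∎

## C Proof of Lemma 3

Let $T=S\cap A$ and $I=S\setminus A$. If $I$ is empty, both models fit $S$ and the claim is immediate. Otherwise, let $M^i$ be a witness for each $i\in I$.

**Choosing representations.** Apply Lemma 5 in Appendix E, with $A'=A\setminus S$ and $\eta=2\delta$, to the following pairs:

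- $(M_1,M_2)$, restricted to $A$;
- $(M_1,M^i)$ and $(M_2,M^i)$, restricted to $A\cup\{i\}$, for each $i\in I$.

There are at most $4k+1$ pairs. Let $R$ be what remains of $A'$ after removing the exceptional set $X$ of every pair. Then

$$|A\setminus R|\le2k+(4k+1)\,2k\,(2k-1)=16k^3-4k^2<m.$$

Hence, for each $i\in I$, one of the $m$ disjoint sets in Definition 1 is contained in $R$. It gives a vector $\lambda_i$ supported on $R$, with $\|\lambda_i\|_1\le k$, such that the *residual* $r_i=e_i-\lambda_i$ satisfies

$$v_{r_i}=0\quad\text{in the model }M^i. \tag{5}$$

In particular, $R$ is not empty. Fix $a\in R$, let $\tau=3k^2B$, and let $t\in[\tau,2\tau]$.

Every second argument $x$ of $F$ below is a non-negative vector plus $te_a+\sum_{i\in I}\alpha_i\lambda_i$, with all $|\alpha_i|\le1$. In any model of range $B$, it satisfies $v_x(c)\ge\tau-2k^2B\ge1$. All uses of Lemma 5 are with $L=8k^2B$, so each has error $\lesssim\delta$.

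In the next two steps, $M$ is either $M_1$ or $M_2$, and $w$ and $v$ are its parameters.

**The residuals have small second moments.** Fix $i\in I$ and let $\rho_c=v_{r_i}(c)/v_a(c)$, so that $|\rho_c|\le(k+1)B<\tau$. Define

$$\psi(t)=F_M(r_i,\,r_i+te_a)=\sum_cw(c)\frac{\rho_c}{\rho_c+t}.$$

By (5), the same expression vanishes in $M^i$. Since $r_i+te_a=1_{\{i\}}+(te_a-\lambda_i)$, Lemma 5 for the pair $(M,M^i)$ gives $|\psi(t)|\lesssim\delta$. Moreover,

$$2\psi(2\tau)-\psi(\tau)=\sum_cw(c)\frac{\rho_c^2}{(\rho_c+\tau)(\rho_c+2\tau)},$$

and every denominator on the right lies in $(0,6\tau^2]$. As $v_a(c)\le B$, it follows that

$$\sum_cw(c)\,v_{r_i}(c)^2\lesssim\delta. \tag{6}$$

**Replacing the items outside $A$.** Fix $j\in S$. For $\theta\in[0,1]^I$, let

$$x_\theta=1_T+te_a+\sum_{i\in I}(\lambda_i+\theta_ir_i),\qquad 
y_\theta=\begin{cases}e_j,&j\in T,\\ \lambda_j+\theta_jr_j,&j\in I,\end{cases}$$

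and $f(\theta)=F_M(y_\theta,x_\theta)$. Then $f(1_I)=F_M(e_j,1_S+te_a)$.

At $\theta=0$ and $\theta=e_i$, the arguments are supported on $A\cup\{i\}$. They have the form required by Lemma 5, with the sets $T$ and $T\cup\{i\}$, respectively. By (5), $F_{M^i}$ takes the same value at these two points. Therefore

$$|f(e_i)-f(0)|\lesssim\delta\quad\text{for all }i\in I. \tag{7}$$

For $i,i'\in I$, direct differentiation gives

$$\partial_i\partial_{i'}f(\theta)=\sum_cw(c)\,v_{r_i}(c)\,v_{r_{i'}}(c)\left(\frac{2v_{y_\theta}(c)}{v_{x_\theta}(c)^3}-\frac{\mathbf 1\{i=j\}+\mathbf 1\{i'=j\}}{v_{x_\theta}(c)^2}\right).$$

The expression in parentheses has absolute value at most $2kB+2$. By (6) and the Cauchy–Schwarz inequality, all second derivatives of $f$ on $[0,1]^I$ are $\lesssim\delta$ in absolute value. Taylor's theorem and (7) give $|\partial_if(0)|\lesssim\delta$. A second use of Taylor's theorem, with $|I|\le2k$, gives $|f(1_I)-f(0)|\lesssim\delta$. That is,

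$$|F_M(e_j,1_S+te_a)-F_M(y_0,x_0)|\lesssim\delta. \tag{8}$$

**Removing the auxiliary item.** Lemma 5 for the pair $(M_1,M_2)$ gives $|F_{M_1}(y_0,x_0)-F_{M_2}(y_0,x_0)|\lesssim\delta$. Together with (8) for both models, this yields

$$|F_{M_1}(e_j,1_S+te_a)-F_{M_2}(e_j,1_S+te_a)|\lesssim\delta\quad\text{for all }t\in[\tau,2\tau].$$

Use (4) for this pair, and let $p(t)=N(z_j,z_S+tz_a)$, a polynomial of degree at most $D$. On $[\tau,2\tau]$ we have $Q(z_S+tz_a)\le((2k+2\tau)B)^{2k}$, and so $|p(t)|\lesssim\delta$. The points $\tau,\tau+1,\dots,\tau+D$ lie in this interval. Lagrange interpolation at these points gives

$$|p(0)|\le(D+1)(2\tau)^D\max_{t\in[\tau,2\tau]}|p(t)|\lesssim\delta.$$

Finally, $P_{M_1}(j\mid S)-P_{M_2}(j\mid S)=p(0)/Q(z_S)$ and $Q(z_S)\ge1$. ∎

## D Proof of Theorem 2

**A pair of mixtures.** Let $u\ge1$. For $c\in[2k]$, consider the MNL in which item $1$ has weight $cu$ and all other items have weight $1$. Let $p$ be a polynomial of degree $2k-1$ with $p(0)=0$ and no negative roots. By partial fractions,

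$$\frac{p(t)}{\prod_c(t+cu)}=\sum_{c=1}^{2k}\sigma_c\frac{cu}{t+cu},\qquad \sigma_c=\frac{p(-cu)}{cu\prod_{c'\ne c}(c'u-cu)}. \tag{9}$$

The $\sigma_c$ are non-zero and alternate in sign. Setting $t=0$ shows that they sum to zero. Let $\nu$ be the sum of the positive ones. Using $|\sigma_c|/\nu$ as mixing weights, the positive and negative terms define two $k$-MNLs of range $2ku$.

These models agree on slates without item $1$. On a slate with item $1$ and $t$ other items, their probabilities of choosing item $1$ differ by the rational function in (9) divided by $\nu$. The other items are symmetric, so the absolute value of this difference is the total variation distance.

**Part (a).** Take $u=1$ and $p(t)=\prod_{r=0}^{2k-2}(t-r)$. The difference vanishes for $t=0,\dots,2k-2$, but not for $t=2k-1$.

**Part (c).** Take $u=B/(2k)$ and $p(t)=t^{2k-1}$. Then $\nu=\nu_k/u$, where $\nu_k$ depends only on $k$. The total variation distance is $\phi(t/u)$, where

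$$\phi(x)=\frac{x^{2k-1}}{\nu_k\prod_c(x+c)}.$$

Let $\varepsilon_k=\min_{x\in[1,2]}\phi(x)$. A slate with $t=\lceil u\rceil\le n-1$ shows that the models are at distance at least $2\varepsilon_k$ in $d$. The learner therefore identifies each of them with probability at least $3/4$.

On slates of size at most $q$, the total variation distance is at most $\kappa=(q/u)^{2k-1}/\nu_k$. Couple the two runs of the learner optimally at each sample. They ever differ with probability at most $\kappa\bar N$, and this probability must be at least $1/2$. So $\bar N\ge1/(2\kappa)$.

**Part (b).** Let $n'=n-1$ and $\alpha=8\varepsilon\le1$. For $\theta\in\{0,1\}^{n'}$, consider the MNL with weight $1+\alpha\theta_i$ on item $i\le n'$ and weight $1$ on item $n$. It is a $k$-MNL of range $2$. Flipping $\theta_i$ changes the distribution on the slate $\{i,n\}$ by at least $\alpha/3>2\varepsilon$ in $\ell_1$ norm. The learner thus yields an estimate $\hat\theta$ that equals $\theta$ with probability at least $3/4$.

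Let $\theta^i$ be $\theta$ with bit $i$ flipped. Consider a slate $S\ni i$ whose other items have total weight $W>0$, and let $a$ and $a'$ be the weights of $i$ under $\theta$ and $\theta^i$. Conditioned on $i$ not being chosen, the two choice distributions coincide. Their Kullback–Leibler divergence is therefore at most the $\chi^2$ divergence of two Bernoulli distributions, which equals

$$\frac{W\alpha^2}{a'(a+W)^2}\le\frac{\alpha^2}{|S|}.$$

On all other slates the divergence is zero. Let $\mathbb P_\theta$ be the law of the whole run, and let $K_{\theta,i}=\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})$. The chain rule gives $\sum_iK_{\theta,i}\le\alpha^2\bar N$.

Data processing applied to the event $\hat\theta=\theta$ gives

$$K_{\theta,i}\ge\tfrac12\log\frac1{\mathbb P_{\theta^i}(\hat\theta=\theta)}-\log2.$$

By Jensen's inequality,

$$2^{n'}\ge\sum_\theta\sum_i\mathbb P_{\theta}(\hat\theta=\theta^i)=\sum_\theta\sum_i\mathbb P_{\theta^i}(\hat\theta=\theta)\ge2^{n'}\,\frac{n'}4\,e^{-2\alpha^2\bar N/n'}.$$

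Rearranging proves the claim. ∎

## E Technical Lemmas

In this section, $D=2k-1$, and bases and the sets $Z(\cdot)$ are formed from vectors $z_b\in\mathbb R^{2k}$.

**Lemma 4.** *Let $H_1,\dots,H_D$ be successive bases of a finite family of vectors in $\mathbb R^{2k}$. Let $p$ be a polynomial of degree at most $D$ such that $|p(z_T)|\le\eta$ for all $T\subseteq\bigcup_lH_l$. If $L\ge1$ and $\zeta\in L\cdot Z(H_l)$ for all $l$, then*

$$|p(\zeta)|\le6\,(16kDL)^D\eta.$$

*Proof.* If some $H_l$ is empty, then $\zeta=0$ and the claim holds. Suppose that none is empty. Write $\partial_b$ for the derivative in direction $z_b$. For $0\le r\le D$, let

$$a_r=\max\big\{|\partial_{b_1}\cdots\partial_{b_r}p(0)|:\ b_l\in H_{D-r+l}\text{ for all }l\in[r]\big\}.$$

Fix such $b_1,\dots,b_r$. They are distinct, so the mixed finite difference of $p$ at $0$ with steps $z_{b_1},\dots,z_{b_r}$ is a signed sum of $2^r$ values $p(z_T)$. Its absolute value is at most $2^D\eta$. By Taylor's formula, it equals

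$$\sum_{\alpha_1,\dots,\alpha_r\ge0}\frac{\partial_{b_1}^{\alpha_1+1}\cdots\partial_{b_r}^{\alpha_r+1}p(0)}{(\alpha_1+1)!\cdots(\alpha_r+1)!}.$$

Consider a term with $\sum_l\alpha_l=t\ge1$. It vanishes if $t>D-r$. Otherwise, by (2), each of its $t$ repeated directions can be expanded in any of the earlier bases $H_{D-r-t+1},\dots,H_{D-r}$, with at most $2k$ coefficients in $[-1,1]$. We use a different base for each repetition. By multilinearity, the derivative is at most $(2k)^ta_{r+t}$ in absolute value. The reciprocal factorials of all terms with this $t$ sum to at most $r^t/t!$. Isolating the term with $t=0$, we get

$$a_r\le2^D\eta+\sum_{t=1}^{D-r}\frac{(2kD)^t}{t!}\,a_{r+t}.$$

Since $e^{1/4}-1<1/2$, downward induction on $r$ gives $a_r\le2^{D+1}(8kD)^{D-r}\eta$.

Expanding $\zeta$ once in each of $H_{D-r+1},\dots,H_D$ bounds the $r$-th derivative of $p$ at $0$ in direction $\zeta$ by $(2kL)^ra_r$. Hence

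$$|p(\zeta)|\le\sum_{r=0}^D\frac{(2kL)^ra_r}{r!}\le2e\,(16kDL)^D\eta.\qquad∎$$

**Lemma 5.** *Let $M$ and $M'$ be models of range $B$ on $E$ whose choice probabilities on small slates differ by at most $\eta$. For every $A'\subseteq E$, there is an exceptional set $X\subseteq A'$ with $|X|\le2kD$ and the following property. Suppose that $L\ge1$ and*

- *$T\subseteq E\setminus A'$ and $|T|\le2k$;*
- *$x=1_T+x'$, where $x'$ is supported on $A'\setminus X$ and $\|x'\|_1\le L$;*
- *$y$ is supported on $T\cup(A'\setminus X)$ and $\|y\|_1\le L$;*
- *all coordinates of $v_x$ and $v'_x$ are at least $1$.*

*Then $|F_M(y,x)-F_{M'}(y,x)|\lesssim L^{2k}\eta$.*

*Proof.* Let $H_1,\dots,H_D$ be successive bases of $A'$ with respect to the stacked vectors, and let $X$ be their union. Fix $j$ in the support of $y$. Let $T_j=T\cup\{j\}$ and

$$p(\zeta)=N(z_j,\,z_{T_j}+\zeta).$$

For any $T'\subseteq X$, the sets $T_j$ and $T'$ are disjoint. Their union is a slate that contains $j$ and has at most $4k^2+1$ items. Lemma 2 and (4) give

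$$|p(z_{T'})|\le(4kB)^{2k}\big((4k^2+1)B\big)^{2k}\eta\lesssim\eta.$$

The vector $x-1_{T_j}$ is either $x'$ or $x'-e_j$. It is supported on $A'\setminus X$ and has $\ell_1$ norm at most $2L$. Each $Z(H_l)$ is convex and symmetric, so (2) implies that $\zeta=z_x-z_{T_j}$ lies in $2L\cdot Z(H_l)$ for all $l$. By Lemma 4,

$$|N(z_j,z_x)|=|p(\zeta)|\lesssim L^D\eta.$$

Since $N$ is linear in its first argument, $|N(z_y,z_x)|\lesssim L^{D+1}\eta$. The claim follows from (4) and $Q(z_x)\ge1$. ∎
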